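# A scalar proof of output tracking with a high-gain extended observer

Claude

*Autonomous unpublished manuscript*

*Abstract:* A short proof is given for the output tracking theorem of Wang, Chen and Yuan. It applies one inequality for a first-order scalar equation to the factors of two polynomials, and uses no Lyapunov function, matrix exponential or rescaled state. As in the original theorem, the input gain is known, and the derivative of the lumped uncertainty is bounded along the solution, independently of the observer parameter $\varepsilon$. For a plant of order $n$, the tracking error and its first $n-1$ derivatives are ultimately $O(\varepsilon^2)$, and its $n$th derivative is ultimately $O(\varepsilon)$. The bound originally stated is $O(\sqrt\varepsilon)$. As printed, that bound also covers the lumped uncertainty itself; this part is shown to be false.

*Keywords:* nonlinear uncertain system, extended observer, sliding mode, ultimate bound, operator factorization

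## 1. Introduction

An extended observer estimates the uncertainty of a plant together with its state [2]. In [1], a linear high-gain observer of this type is combined with a sliding mode controller, and an ultimate tracking bound $k_p\sqrt\varepsilon$ is stated. The argument diagonalizes the observer matrix and estimates its exponential. It then uses one Lyapunov function for the reaching phase, and two Lyapunov equations, a composite function and a sublevel set for the sliding phase.

The usual analysis of such observers first rescales the errors by powers of $\varepsilon$. The rescaled system is treated by matrix exponential estimates in [3], and by Lyapunov functions in [4] and [5, Sec. 2]. The observer orders $\varepsilon^{n+2-i}$ obtained below are known from this approach [4]. The shortest route to the tracking theorem that we know from these methods is to rescale, invoke the exponential bound for a Hurwitz matrix, undo the scaling, and invoke that bound again for the sliding dynamics in companion form. This route also gives the order $\varepsilon^2$, so the contribution here is the proof rather than the rate.

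In this paper, both the changes of state and the matrix stability theory are removed from the tracking proof. The first estimation error and the tracking error each satisfy one scalar equation. In such an equation, a stable factor $d/dt+\nu$ can be deleted, or replaced by $d/dt$, at an explicit cost. For an observer factor these costs are $\varepsilon/\lambda_j$ and $2$, so the powers of $\varepsilon$ are found by counting deleted factors. The only analytic tool is the integrating factor.

Reduction to first-order factors is a classical device, familiar in Hyers–Ulam stability [6,7]. Related input-output estimates appear in [8] for high-gain differentiators, and in [9, App. C.3.3] for a first-order disturbance observer. None of the cited results is used in the proofs.

## 2. Problem analysis

The plant in [1] is

$$
x^{(n)}=f(x,\dot x,\dots,x^{(n-1)},t)+bu,\qquad y=x, \tag{1}
$$

where $b\neq0$ is known. For a reference signal $y_d$, put $e_i=x^{(i-1)}-y_d^{(i-1)}$ for $1\le i\le n$, and let $e_{n+1}=f-y_d^{(n)}$ be the lumped uncertainty. Let $g$ be the time derivative of $f$ along the solution. The standing assumption of [1] is

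$$
|g|+|y_d^{(n+1)}|\le M,
$$

where $M$ is a constant independent of $\varepsilon$. With $D=d/dt$ and $w=g-y_d^{(n+1)}$, we have

$$
De_i=e_{i+1}\ \ (i<n),\qquad De_n=e_{n+1}+bu,\qquad De_{n+1}=w,\qquad |w|\le M. \tag{2}
$$

The errors and the observer states are locally absolutely continuous on $[0,\infty)$, and equations hold almost everywhere. The value $\operatorname{sign}(0)$ may be anywhere in $[-1,1]$, so Filippov solutions are included.

For a scalar or vector signal $v$, write

$$
[v]=\limsup_{t\to\infty}\|v(t)\|,
$$

where the norm is Euclidean and null sets are ignored. This quantity satisfies the triangle inequality. The limits as $t\to\infty$ in [1] need not exist, and are read in this sense.

**Lemma 1:** Let $\nu_1,\dots,\nu_m\in\mathbb C$ have real parts $r_1,\dots,r_m>0$. Suppose that $z,\dots,D^{m-1}z$ are locally absolutely continuous, and let $v=(D+\nu_1)\cdots(D+\nu_m)z$. Then

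$$
[D^kz]\le\frac{2^k|\nu_1\cdots\nu_k|}{r_1\cdots r_m}\,[v],\qquad 0\le k\le m, \tag{3}
$$

where empty products equal $1$.

*Proof:* If $(D+\nu)\phi=\psi$ and $r=\operatorname{Re}\nu>0$, the integrating factor $\exp(\nu t)$ gives

$$
|\phi(t)|\le \exp(-r(t-t_0))\,|\phi(t_0)|+\frac1r\operatorname*{ess\,sup}_{\tau\ge t_0}|\psi(\tau)|,\qquad t\ge t_0. \tag{4}
$$

Let $t\to\infty$ and then $t_0\to\infty$. Using also $D\phi=\psi-\nu\phi$, we obtain

$$
[\phi]\le\frac1r\,[\psi],\qquad [D\phi]\le\frac{2|\nu|}{r}\,[\psi].
$$

Thus deleting a factor $D+\nu$ costs $1/r$, and replacing it by $D$ costs $2|\nu|/r$. The factors commute, so either operation can be applied to any one of them. Replace the first $k$ factors and delete the others, one at a time. $\blacksquare$

## 3. Analysis of extended observer

Let $\lambda_1,\dots,\lambda_{n+1}$ be distinct positive numbers with minimum $\lambda$. Define $h_0=1,h_1,\dots,h_{n+1}$ by

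$$
\prod_{j=1}^{n+1}(s+\lambda_j)=\sum_{k=0}^{n+1}h_{n+1-k}s^k .
$$

For $\varepsilon\in(0,1)$, the observer of [1] is

$$
\begin{aligned}
D\hat e_i&=\hat e_{i+1}-h_i\varepsilon^{-i}(\hat e_1-e_1),\qquad 1\le i<n,\\
D\hat e_n&=\hat e_{n+1}-h_n\varepsilon^{-n}(\hat e_1-e_1)+bu,\\
D\hat e_{n+1}&=-h_{n+1}\varepsilon^{-n-1}(\hat e_1-e_1).
\end{aligned} \tag{5}
$$

Put $\delta_i=\hat e_i-e_i$ and $\delta=(\delta_1,\dots,\delta_{n+1})^T$. With the convention $\delta_{n+2}=-w$, subtracting (2) from (5) gives

$$
\delta_{i+1}=D\delta_i+h_i\varepsilon^{-i}\delta_1,\qquad 1\le i\le n+1. \tag{6}
$$

In matrix form, (6) is $D\delta=A\delta-Bw$ with $B=(0,\dots,0,1)^T$. The eigenvalues of $A$ are $-\lambda_j/\varepsilon$.

Only part 1) of the next theorem is needed for tracking. Parts 2) and 3) are the two assertions of [1, Theorem 1], and are included so that both theorems of [1] are covered.

**Theorem 1:** For system (2) and observer (5), the following statements hold.

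1) For $1\le i\le n+1$,

$$
[\delta_i]\le c_iM\varepsilon^{n+2-i},\qquad 
c_i=\sum_{k=0}^{i-1}\frac{2^kh_{i-1-k}}{\lambda_{k+1}\cdots\lambda_{n+1}}. \tag{7}
$$

2) If $\delta(0)$ is bounded independently of $\varepsilon$, then $\delta(t)\to0$ as $\varepsilon\to0^+$, for each $t>0$.

3) If $T$ diagonalizes $A$, then $[\delta]\le\dfrac{\varepsilon M}{\lambda}\|T\|\,\|T^{-1}\|$.

*Proof:* 1) By induction in (6), each $D^k\delta_1$ with $k\le n$ is a linear combination of $\delta_1,\dots,\delta_{k+1}$, hence locally absolutely continuous, and

$$
\delta_i=\sum_{k=0}^{i-1}h_{i-1-k}\,\varepsilon^{k+1-i}D^k\delta_1,\qquad 1\le i\le n+2. \tag{8}
$$

The case $i=n+2$ reads

$$
(D+\lambda_1/\varepsilon)\cdots(D+\lambda_{n+1}/\varepsilon)\,\delta_1=-w. \tag{9}
$$

Lemma 1 gives $[D^k\delta_1]\le2^kM\varepsilon^{n+1-k}/(\lambda_{k+1}\cdots\lambda_{n+1})$. Substitution into (8) proves (7).

2) By linearity of (6), it suffices to treat the cases $\delta(0)=0$ and $w=0$ separately.

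If $\delta(0)=0$, then $D^k\delta_1(0)=0$ for $k\le n$. The initial term in (4), with $t_0=0$, therefore vanishes at every step of Lemma 1. Hence the bound in (7) holds for $|\delta_i(t)|$ at all $t\ge0$.

If $w=0$, then (9) gives $\delta_1=\sum_j\beta_j\exp(-\lambda_jt/\varepsilon)$. By (8), the numbers $\varepsilon^k D^k\delta_1(0)=\sum_j\beta_j(-\lambda_j)^k$, $0\le k\le n$, are bounded independently of $\varepsilon$. So are the $\beta_j$, because the $\lambda_j$ are distinct. Now (8) gives $\delta_i(t)=O(\varepsilon^{1-i}\exp(-\lambda t/\varepsilon))$, which tends to zero for $t>0$.

3) As in [1], put $\zeta=T^{-1}\delta$. With the eigenvalues suitably ordered, $(D+\lambda_j/\varepsilon)\zeta_j=-(T^{-1}B)_jw$. Lemma 1 gives $[\zeta_j]\le\varepsilon M|(T^{-1}B)_j|/\lambda$. Thus $[\delta]\le\|T\|\,\|T^{-1}B\|\,\varepsilon M/\lambda$, and $\|B\|=1$. $\blacksquare$

## 4. Controller analysis

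**Theorem 2:** Consider system (2) with observer (5). Let $a(s)=\sum_{i=1}^na_is^{i-1}$ be Hurwitz with $a_n=1$, and let $U_0>0$. Take the sliding variable and controller of [1],

$$
\sigma=\sum_{i=1}^na_i\hat e_i,\qquad
u=-b^{-1}\Big(U_0\operatorname{sign}\sigma+\sum_{i=1}^na_i\big(\hat e_{i+1}-h_i\varepsilon^{-i}(\hat e_1-e_1)\big)\Big). \tag{10}
$$

There are constants $k_1,k_2$, depending only on $M$, the $\lambda_j$ and the $a_i$, such that for every $\varepsilon\in(0,1)$ and every initial state,

$$
[(e_1,\dots,e_n)]\le k_1\varepsilon^2,\qquad [D^ne_1]\le k_2\varepsilon. \tag{11}
$$

In particular, with $k_p=k_1+k_2$,

$$
\limsup_{t\to\infty}\big\|(e_1,\dot e_1,\dots,e_1^{(n)})\big\|\le k_p\sqrt\varepsilon .
$$

*Proof:* Equations (5) and (10) give $D\sigma=-U_0\operatorname{sign}\sigma$. Thus $|\sigma|$ decreases at rate $U_0$ on every interval where it is positive, and $\sigma=0$ for $t\ge|\sigma(0)|/U_0$. From that time on, since $\hat e_i=D^{i-1}e_1+\delta_i$ for $i\le n$,

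$$
a(D)e_1=-\sum_{i=1}^na_i\delta_i. \tag{12}
$$

By (7), the right side has ultimate bound $M\varepsilon^2\sum_{i=1}^n|a_i|c_i$. Apply Lemma 1 to the $n-1$ factors of $a(D)$, which do not depend on $\varepsilon$. This bounds $e_1,De_1,\dots,D^{n-1}e_1$ and proves the first inequality in (11).

For the second, differentiate (12) and use (6):

$$
D^ne_1=-\sum_{i=1}^{n-1}a_ie_{i+1}-\sum_{i=1}^na_i\big(\delta_{i+1}-h_i\varepsilon^{-i}\delta_1\big).
$$

Every term is ultimately $O(\varepsilon)$, by (7) and the first inequality. $\blacksquare$

**Remark:** The vector $e$ in [1, Eq. (14)] is formally $(e_1,\dots,e_{n+1})$, although the argument there treats only $e_1,\dots,e_n$. The component $e_{n+1}$ is the uncertainty, not a derivative of the tracking error, and no controller can make it small in general. For $f=Mt$ with $M>0$ and $y_d=0$, all assumptions hold, but $e_{n+1}=Mt$ for every input.

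Theorem 2 bounds $e_1,\dots,e_n$ and the compensated uncertainty $e_{n+1}+bu=D^ne_1$. It also gives

$$
[e_{n+1}]\le[e]\le[e_{n+1}]+k_1\varepsilon^2 .
$$

Hence the printed bound $[e]=O(\sqrt\varepsilon)$ holds exactly when $[e_{n+1}]=O(\sqrt\varepsilon)$, and Theorem 2 proves it in every case in which it is true.

## 5. Example

The plant in the Remark also shows that the order $\varepsilon^2$ cannot be improved. Here $w\equiv M$. Apply Lemma 1 to $\delta_1+M\varepsilon^{n+1}/h_{n+1}$, which is annihilated by the operator in (9). Together with (8), this gives

$$
\delta_i(t)\to-\frac{Mh_{i-1}}{h_{n+1}}\,\varepsilon^{n+2-i}\qquad(t\to\infty).
$$

Subtracting the constant solution from (12) and applying Lemma 1 again, we find

$$
\lim_{t\to\infty}e_1(t)=\frac{M}{a_1h_{n+1}}\sum_{i=1}^na_ih_{i-1}\varepsilon^{n+2-i}
=\frac{Mh_{n-1}}{a_1h_{n+1}}\,\varepsilon^2+O(\varepsilon^3).
$$

The design simulated in [1] has $n=2$, $(\lambda_1,\lambda_2,\lambda_3)=(1,2,3)$, $a_1=1$ and $\varepsilon=0.1$. For these values, $c_1=1/6$ and $c_2=4/3$. Our proof then gives $[e_1]\le(c_1\varepsilon^3+c_2\varepsilon^2)M=0.0135M$ for every admissible uncertainty. The plant above attains approximately $0.0102M$.

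## 6. Conclusion

The tracking theorem of [1], stated for the tracking error and its derivatives, follows from the scalar equations (9) and (12) and two applications of Lemma 1. The proof gives explicit constants and the optimal order $\varepsilon^2$ for the output error. As in [1], the bound on the derivative of the uncertainty is a hypothesis on the closed-loop solution, and it must be checked separately when $f$ depends on the state.
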